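# A Short Lyapunov Proof for the Accelerated Proximal Gradient Method on Composite Strong-Weak Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F=f+g$, where $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous and $\rho$-weakly convex, with $\rho<\beta$. Barik and Pattanaik proved that the accelerated proximal gradient method with momentum $1-\alpha/t$, $\alpha>3$, and step $\gamma<1/(L+\rho)$ has objective gap $o(1/t^2)$ and increments $o(1/t)$. We derive this theorem from a single elementary inequality, applied once per iteration. For every $\alpha>0$ and every step with $0<\gamma\le 1/L$ and $\gamma\beta<1$, the objective gap plus a fixed multiple of the squared increment contracts by the factor $q=(1-\gamma\beta)/(1-\gamma\rho)$ at each iteration $t\ge\max\{2,\alpha/2\}$. This factor is best possible. Under the same assumptions, geometric convergence of the iterates, of the gradient mapping and of the Ravine method follows in a few lines.

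**Keywords.** *Accelerated proximal gradient method, Ravine method, Lyapunov analysis, linear convergence, weakly convex function*

**MSC codes.** *90C25, 65K05, 90C30*

## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^n}F(w)=f(w)+g(w),\tag{P}$$

in which $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex, and $\beta>\rho$.

For convex problems, Nesterov's method [10] and its composite version FISTA [7] reduce the objective gap at the rate $\mathcal O(1/t^2)$. Attouch and Peypouquet [3] improved this to $o(1/t^2)$ for momentum of the type $1-\alpha/t$ with $\alpha>3$. Barik and Pattanaik [5, Theorem 9] carried the improvement over to (P) for steps $\gamma<1/(L+\rho)$. Their proof follows that of [3]. It builds an energy with weights of order $t^2$, establishes two weighted summability estimates, shows that a second weighted quantity has a limit, and identifies the limit as zero.

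For strongly convex $f$ and convex $g$, geometric rates are known. Wen, Chen and Pong [12] obtained one under an error bound, but their momentum must stay bounded away from $1$. Li, Shi and Yuan [8] and Bao, Chen and Li [4] allowed the usual momentum schedules, which tend to $1$, with $\gamma<1/L$. The composite factor in [4] is $1-\gamma\beta(1-\gamma L)/3$, and a separate argument there treats $\gamma=1/L$ for $g=0$. Zhang and Yan [13] sharpened the bound of [8] in the smooth case. Li and Wang [9] treated every constant momentum in $[0,1)$ with $\gamma=1/L$.

Moving $\frac\rho2\|\cdot\|^2$ from $f$ to $g$ and replacing $\gamma$ by $\gamma/(1-\gamma\rho)$ makes $g$ convex without changing the iteration. The theorem of [5] can therefore also be reached through the analyses of [3, 4, 8], and geometric convergence in itself is not new. The shortest such route known to us, that of [4], still uses a time-weighted energy. It bounds the decrease of that energy by three squares and then compares the energy with these squares through Young inequalities with free parameters.

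We give a direct proof for the method

$$(\mathrm{NAPG}_\alpha)\quad\begin{cases}v_t=\zeta_t+\alpha_t(\zeta_t-\zeta_{t-1}),\qquad \alpha_t=1-\dfrac{\alpha}{t},\\[1mm] \zeta_{t+1}=\operatorname{Prox}_{\gamma g}\big(v_t-\gamma\nabla f(v_t)\big),\end{cases}$$

where $t\ge1$ and the starting points $\zeta_0,\zeta_1\in\mathbb R^n$ are arbitrary.

### 1.1 Contribution

Assume that $f$ and $g$ are as in (P), that $\alpha>0$, and that $0<\gamma\le1/L$ and $\gamma\beta<1$. These conditions cover every case of [5, Theorem 9].

- We prove that theorem from one inequality for a single proximal gradient step (Lemma 1). The proof has no time-dependent weights, auxiliary sequence, summation or parameter to tune. It relies only on the two textbook facts in Section 1.3.
- The same proof gives the rate $\mathcal O(q^t)$ with $q=(1-\gamma\beta)/(1-\gamma\rho)$, and no smaller factor is valid on this class.
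- The asymptotic conclusions of [5] on the iterates, the gradient mapping and the Ravine method follow as well, with geometric rates.

The ingredients have precedents. Energies of the form "gap plus squared increment" are standard; see [12] and [5, (23)]. The gradient term retained in Lemma 1 appears, for a step without momentum, in the refined descent lemma of Zhang and Zhang [14], who combine it with a Polyak–Łojasiewicz inequality. Related estimates for difference-of-convex algorithms are in [1]. What we add is that this term makes the unweighted energy contract by exactly $q$ in the presence of momentum. We have not found that inequality in earlier work.

Our argument needs $\beta>\rho$, as [5] assumes, so it does not reprove the merely convex theorem of [3]. The explicit constants in the companion results [5, Theorems 6 and 13] involve that paper's energy at $t=1$. We do not reproduce them, and give explicit bounds in terms of our own energy instead.

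### 1.2 Paper organization

Section 2 contains the whole proof of the main theorem, followed by an example showing that its rate is sharp. Sections 3, 4 and 5 deduce the results on the iterates, the gradient mapping and the Ravine method.

### 1.3 Basic definitions and preliminaries

**Definition 1.** *A function $h$ is $m$-strongly convex, with $m>0$, if $h-\frac m2\|\cdot\|^2$ is convex. It is $\rho$-weakly convex, with $\rho\ge0$, if $h+\frac\rho2\|\cdot\|^2$ is convex.*

We use two standard facts.

**(F1)** [6, Lemma 5.7] If $\nabla f$ is $L$-Lipschitz, then $f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|z-y\|^2$ for all $y,z$.

**(F2)** [6, Theorem 5.25] A proper, l.s.c., $m$-strongly convex function $h$ has a unique minimizer $x$, and $h(x)+\frac m2\|w-x\|^2\le h(w)$ for all $w$.

The assumptions on the problem and on the step are

$$(K)\quad\begin{cases}g:\mathbb R^n\to\mathbb R\cup\{+\infty\}\text{ is proper, l.s.c. and }\rho\text{-weakly convex};\\ f:\mathbb R^n\to\mathbb R\text{ is differentiable and }\beta\text{-strongly convex, and }\nabla f\text{ is }L\text{-Lipschitz};\\ \beta>\rho,\end{cases}$$

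$$(S)\quad 0<\gamma\le 1/L,\qquad \gamma\beta<1.$$

Since $\beta\le L$, every $\gamma\in\big(0,\frac1{L+\rho}\big)$ satisfies (S). Under (K), the function $F$ is $(\beta-\rho)$-strongly convex and has a unique minimizer $\zeta^*$. We write

$$e(w)=F(w)-F(\zeta^*),\qquad a=\frac1\gamma-\rho,\qquad b=\frac1\gamma-\beta,\qquad q=\frac ba=\frac{1-\gamma\beta}{1-\gamma\rho}.$$

Then $e\ge0$, $0<b<a$ and $0<q<1$.

**Definition 2.** *The proximal gradient map $P_\gamma(y)=\operatorname{Prox}_{\gamma g}(y-\gamma\nabla f(y))$ is*

$$P_\gamma(y)=\arg\min_{z}\Big\{f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2\gamma}\|z-y\|^2+g(z)\Big\},\tag{1}$$

*and the gradient mapping is $G_\gamma(y)=(y-P_\gamma(y))/\gamma$.*

The function in braces is $a$-strongly convex. By (F2), $P_\gamma(y)$ is well defined and lies in $\operatorname{dom}g$.

## 2 Lyapunov analysis

**Lemma 1.** *Assume (K) and (S). Let $y\in\mathbb R^n$ and $x=P_\gamma(y)$. Then, for all $w\in\operatorname{dom}g$,*

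$$e(x)+\frac b2\|x-w\|^2\le q\Big(e(w)+\frac b2\|y-w\|^2\Big).\tag{2}$$

*Proof.* Consider the error of the quadratic model of $f$ at $y$,

$$\varphi(z)=f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2\gamma}\|z-y\|^2-f(z).$$

By (F1), $\varphi\ge0$. Since $f$ is $\beta$-strongly convex, $\varphi-\frac b2\|\cdot\|^2$ is concave, so

$$\varphi(z+h)\le\varphi(z)+\langle\nabla\varphi(z),h\rangle+\frac b2\|h\|^2\qquad\text{for all }z,h.\tag{3}$$

The function minimized in (1) is $F+\varphi$, so (F2) gives

$$e(x)+\varphi(x)+\frac a2\|x-w\|^2\le e(w)+\varphi(w).\tag{4}$$

Put $s=\nabla\varphi(x)$. Taking $w=\zeta^*$ in (4) and $(z,h)=(x,\zeta^*-x)$ in (3) yields

$$e(x)\le\langle s,\zeta^*-x\rangle-\frac{a-b}2\|\zeta^*-x\|^2\le\frac{\|s\|^2}{2(a-b)}.$$

Taking $(z,h)=(x,-s/b)$ in (3) and using $\varphi\ge0$ yields $\|s\|^2\le2b\,\varphi(x)$. Hence $(a-b)e(x)\le b\,\varphi(x)$, that is,

$$e(x)\le q\big(e(x)+\varphi(x)\big).\tag{5}$$

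Now multiply (4) by $q$. On the left, use (5) and $qa=b$. On the right, use $\varphi(w)\le\frac b2\|y-w\|^2$, which is (3) at $z=y$, where $\varphi$ and $\nabla\varphi$ vanish. The result is (2). □

Define the energy and the starting index

$$\mathcal E_t=F(\zeta_t)-F(\zeta^*)+\frac b2\|\zeta_t-\zeta_{t-1}\|^2,\qquad T=\max\{2,\lceil\alpha/2\rceil\}.$$

The number $\mathcal E_T$ is finite, because $\zeta_t\in\operatorname{dom}g$ for $t\ge2$. The next theorem contains [5, Theorem 9].

**Theorem 2.** *Assume (K) and (S), let $\alpha>0$, and let $(\zeta_t)$ be generated by NAPG$_\alpha$. Then $\mathcal E_{t+1}\le q\,\mathcal E_t$ for all $t\ge T$. Consequently, for $t\ge T$,*

*(i)* $F(\zeta_t)-F(\zeta^*)\le q^{t-T}\mathcal E_T=o(1/t^2)$;

*(ii)* $\|\zeta_t-\zeta_{t-1}\|\le\big(2q^{t-T}\mathcal E_T/b\big)^{1/2}=o(1/t)$.

*Proof.* For $t\ge T$ we have $|\alpha_t|\le1$, so $\|v_t-\zeta_t\|\le\|\zeta_t-\zeta_{t-1}\|$. Lemma 1 with $y=v_t$ and $w=\zeta_t$ therefore gives $\mathcal E_{t+1}\le q\,\mathcal E_t$. Thus $\mathcal E_t\le q^{t-T}\mathcal E_T$, and both terms of $\mathcal E_t$ are nonnegative. □

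This completes the proof of the main theorem.

**Remark 1.** The proof uses nothing about the momentum except $|\alpha_t|\le1$. For example, let $g$ be convex, $L>\beta$, $\gamma=1/L$ and $\zeta_0=\zeta_1\in\operatorname{dom}g$. Then every momentum sequence in $[-1,1]$, including that of FISTA, gives

$$F(\zeta_t)-F(\zeta^*)\le(1-\beta/L)^{t-1}\big(F(\zeta_1)-F(\zeta^*)\big)\qquad(t\ge1).$$

Without momentum, the exact factor per step is $(1-\beta/L)^2$ [11].

**Proposition 3.** *Let $0\le\rho<\beta\le L$ and $\alpha>0$, and let $\gamma$ satisfy (S). There are functions $f,g$ on $\mathbb R$ satisfying (K), and starting points, for which NAPG$_\alpha$ has*

$$\limsup_{t\to\infty}\big(F(\zeta_t)-F(\zeta^*)\big)^{1/t}=q.$$

*Proof.* Take $f(z)=\frac\beta2z^2$ and $g(z)=-\frac\rho2z^2$. Then $P_\gamma(y)=qy$ and $e(z)=\frac{a-b}2z^2$. Both sides of (2) equal $\frac b2(qy^2-2qyw+w^2)$, so

$$\mathcal E_{t+1}=q\Big(e(\zeta_t)+\frac b2\alpha_t^2(\zeta_t-\zeta_{t-1})^2\Big)\ge q\alpha_t^2\,\mathcal E_t\qquad(t\ge T).$$

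The map $(\zeta_t,\zeta_{t-1})\mapsto(\zeta_{t+1},\zeta_t)$ is linear and nonzero, with determinant $q\alpha_t$. It is singular for at most one $t$, so no finite composition of consecutive maps is zero. Fix an integer $N>\max\{T,\alpha\}$ and choose starting points with $(\zeta_N,\zeta_{N-1})\ne0$. Then $\mathcal E_N>0$.

Since $\alpha_t>0$ for $t\ge N$ and $\alpha_t\to1$, the displayed bound and Theorem 2 give $\mathcal E_t^{1/t}\to q$. Finally, $e(\zeta_t)\le\mathcal E_t\le C\big(e(\zeta_t)+e(\zeta_{t-1})\big)$ for a constant $C$, which proves the claim. □

## 3 Convergence of the iterates

The following strengthens [5, Theorem 10].

**Theorem 4.** *Under the assumptions of Theorem 2, for $t\ge T$,*

$$\|\zeta_t-\zeta^*\|^2\le\frac{2}{\beta-\rho}\,q^{t-T}\mathcal E_T.$$

*Moreover, $\|v_t-\zeta^*\|=\mathcal O(q^{t/2})$.*

*Proof.* Applied to $F$, (F2) gives $\frac{\beta-\rho}2\|\zeta_t-\zeta^*\|^2\le e(\zeta_t)$, and Theorem 2(i) yields the first bound. The second follows from $\|v_t-\zeta_t\|\le\|\zeta_t-\zeta_{t-1}\|$ and Theorem 2(ii). □

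## 4 Convergence of the gradient mapping

The next result includes the summability assertions of [5, Theorems 13 and 16].

**Theorem 5.** *Under the assumptions of Theorem 2, for $t\ge T$,*

$$\|G_\gamma(\zeta_t)\|^2\le\frac{2}{a\gamma^2}\,q^{t-T}\mathcal E_T,\qquad\|G_\gamma(v_t)\|^2\le\frac{8}{b\gamma^2}\,q^{t-T}\mathcal E_T.$$

*In particular, both norms are $o(1/t)$, and $\sum_{t\ge1}t^p\big(\|G_\gamma(\zeta_t)\|^2+\|G_\gamma(v_t)\|^2\big)<\infty$ for every $p\ge0$.*

*Proof.* Lemma 1 with $y=w=\zeta_t$ gives $\frac b2\gamma^2\|G_\gamma(\zeta_t)\|^2\le q\,e(\zeta_t)$. Together with Theorem 2(i), this is the first bound. The second follows from Theorem 2(ii) and

$$\gamma\|G_\gamma(v_t)\|=\|v_t-\zeta_{t+1}\|\le\|\zeta_t-\zeta_{t-1}\|+\|\zeta_{t+1}-\zeta_t\|.\qquad□$$

## 5 Ravine method

Given $u_0,v_1\in\mathbb R^n$, the Ravine method of [5] is

$$(\mathrm{RAPG}_\alpha)\quad\begin{cases}u_t=v_t-\gamma G_\gamma(v_t),\\ v_{t+1}=u_t+\Big(1-\dfrac{\alpha}{t+1}\Big)(u_t-u_{t-1}),\end{cases}\qquad t\ge1.$$

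As observed in [2] for smooth problems and in [5, Theorem 14] for (P), it is NAPG$_\alpha$ with shifted indices. This gives the following form of [5, Theorems 15 and 16].

**Theorem 6.** *Assume (K) and (S), let $\alpha>0$, and let $(u_t)$ and $(v_t)$ be generated by RAPG$_\alpha$. Then each of*

$$F(u_t)-F(\zeta^*),\qquad\|u_t-\zeta^*\|^2,\qquad\|v_t-\zeta^*\|^2,\qquad\|G_\gamma(v_t)\|^2$$

*is $\mathcal O(q^t)$. In particular, $F(u_t)-F(\zeta^*)=o(1/t^2)$ and $\sum_t t^2\|G_\gamma(v_t)\|^2<\infty$.*

*Proof.* Set $\zeta_{t+1}=u_t$ for $t\ge0$. Then $\zeta_{t+1}=P_\gamma(v_t)$ for $t\ge1$, and $v_t=\zeta_t+\alpha_t(\zeta_t-\zeta_{t-1})$ for $t\ge2$. These are the only relations used in the proofs of Theorems 2, 4 and 5, so their conclusions apply. □

## 6 Conclusion

Under (K) and (S), a proximal gradient step satisfies inequality (2) for every comparison point in $\operatorname{dom}g$. Choosing the current iterate as that point shows that the energy $\mathcal E_t$ contracts by $q=(1-\gamma\beta)/(1-\gamma\rho)$ as soon as the momentum lies in $[-1,1]$. The $o(1/t^2)$ theorem of [5] follows at once, for every $\alpha>0$ and with the best possible geometric factor.
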